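\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ph}{\bs\phi}
\newcommand{\tht}{\bs\theta}
\newcommand{\cL}{\mathcal L}
\newcommand{\ef}{\varepsilon_{\mathrm f}}
\newcommand{\eb}{\varepsilon_{\mathrm b}}
\newcommand{\df}{\delta_{\mathrm f}}
\newcommand{\db}{\delta_{\mathrm b}}
\newcommand{\rate}{\mathfrak r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Implicit Temporal Difference Learning Is Minimax Optimal\\ for the Asymptotic Variance of Cumulative Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
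\maketitle

\begin{abstract}
The asymptotic variance of cumulative reward sets the width of confidence intervals for a policy's average reward and measures the policy's risk. We determine the minimax rate for estimating it from one stationary trajectory, with linear features and no bound on the mixing time. The rate depends on two approximation errors of the features: $\ef$ for the differential value function, and $\eb$ for the value function of the time-reversed process. At unit scale, the optimal root mean squared error from $n$ transitions is of order
\[
\min\Bigl\{n^{-1/4},\ \ n^{-1/2}+(\ef+\eb)^{1/2}n^{-3/8}+(\ef\eb/n)^{1/3}\Bigr\}.
\]
Thus features that represent the value function exactly do not by themselves improve on batch means, and the parametric rate is attainable precisely when both errors are $O(n^{-1/4})$. An unprojected implicit temporal difference (TD) recursion attains the rate without ever computing the reversed value function. Its error bound holds for every step-size and does not depend on the dimension or conditioning of the features.
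\end{abstract}

\section{Introduction}
Average-reward TD learning \cite{TV} estimates the long-run reward $\omega$ of a policy together with its differential value function. To attach an error bar to $\omega$, or to compare policies by risk, one also needs the asymptotic variance
\[
\sigma^2=\lim_{n\to\infty}\frac1n\Var\Bigl(\sum_{t<n}R_t\Bigr).
\]
Since $\sigma^2$ has a simple expression in terms of the value function, TD learning is a natural way to estimate it. Kim, Cho and Laber \cite{KCL} introduced implicit updates for average-reward TD learning and proposed implicit TD estimation of $\sigma^2$ as a direction for further work.

Behind this proposal lies a statistical question. The classical batch means estimator needs no features at all. When can a learned value function do better, and by how much? We answer this question up to universal constants for a class of processes defined by the quality of the features, with no restriction on the mixing time. Implicit TD learning turns out to be optimal throughout the class. Its accuracy is governed as much by the time-reversed value function as by the one it is trained on.

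\subsection{Related Literature}
\paragraph{Implicit and Average-Reward TD Learning.}
Implicit TD updates originate in \cite{TTMA} and are analyzed, with a projection step for finite-time bounds, in \cite{KTL,KCL}. The finite-time bounds for average-reward TD learning in \cite{ZZM,KCL,TCPO} involve a mixing time and a curvature constant of the features. In the discounted setting, Lee and Orabona \cite{LO1,LO2} remove both the projection and the curvature, while mixing still enters through the step-size or the horizon. Our recursion combines the update of \cite{KCL} with two familiar devices, weight decay \cite{PPNP} and multi-step targets. The use of the latter against misspecification is studied in \cite{DW}.

\paragraph{Asymptotic Variance Estimation.}
The closest work is that of Agrawal, Prashanth and Maguluri \cite{APM}, who plug TD iterates into the formula for $\sigma^2$. In the tabular case they obtain mean squared error $O(1/n)$, with a constant of order $\Delta^{-4}$ in a curvature parameter $\Delta$ that must also be known to set the step-sizes. With misspecified linear features, their estimator converges to an approximation of $\sigma^2$. For a fixed chain, batch means has mean squared error of order $n^{-2/3}$ \cite{CGM,FJ}, and bias-corrected versions are asymptotically faster; see the survey in \cite{APM}. Moulines, Naumov and Samsonov \cite{MNS} give an explicit bound for overlapping batches of length $b$, of order $\tau^3n^{-1/2}+\tau^2(b/n)^{1/2}+\tau^2b^{-1/2}$ for mixing time $\tau$. Nonparametric lower bounds are classical in spectral estimation \cite{Sam}, and the rate $n^{-1/4}$ is known for volatility estimation under noise \cite{GJ}. In those problems no Markov state or feature vector is observed. We know of no earlier minimax theory for $\sigma^2$ under function approximation.

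\paragraph{Time Reversal and Double Robustness.}
Backward value functions appear in \cite{ZVW}. Errors that multiply across two nuisance functions are familiar in off-policy evaluation \cite{KU}, as is the agreement of plug-in and weighted estimators in linear models \cite{UHJ}. Our upper bound draws on the Dirichlet form of TD learning \cite{Oll,LiuO}, on dual energy norms \cite{KV}, and on forward and backward martingales \cite{LZ}. Our lower bound uses an analogue of Burke's output theorem \cite{Bur}. It hides part of the state by random relabeling, as is done in \cite{FKSX}.

\subsection{Contributions}
\begin{itemize}
\item We give a one-pass implicit TD estimator of $\sigma^2$ with $O(d)$ cost per step for $d$ features. Its finite-time bound holds for every step-size and involves no projection radius, mixing time, dimension or curvature (Theorem~\ref{thm:upper}). With growing batches it is consistent for arbitrary features.
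\item We prove a lower bound for all estimators that matches the upper bound jointly in the sample size, the scale of the value function and both approximation errors, with no logarithmic gap (Theorem~\ref{thm:minimax}).
\item We show that the two approximation errors need not be known, at the cost of a factor $\sqrt{\log n}$ (Theorem~\ref{thm:adapt}).
\end{itemize}

\section{Variance Estimation in the Average-Reward Setting}
\paragraph{Problem Formulation.}
A fixed policy induces a Markov reward process (MRP) on a finite set $\mathcal S$. Given the past, the pair $(R_t,S_{t+1})\in[-1,1]\times\mathcal S$ is drawn from a law that depends only on $S_t$.

\begin{assumption}\label{as:chain}
The chain $(S_t)$ is irreducible, and $S_0$ has the stationary distribution $\pi$.
\end{assumption}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a function $f$ on $\mathcal S$, we set $\|f\|_p=\|f(S_0)\|_p$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

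Let $\omega=\E R_0$. The \emph{forward} value function $v$ and the \emph{backward} value function $u$ are defined by
\begin{align}
m_t&:=R_t-\omega+v(S_{t+1})-v(S_t), & \E(m_t\mid S_t)&=0,\label{eq:fwd}\\
m^*_t&:=R_t-\omega+u(S_t)-u(S_{t+1}), & \E(m^*_t\mid S_{t+1})&=0.\label{eq:bwd}
\end{align}
These are the Poisson equations of the chain and of its time reversal, so each has a solution that is unique up to an additive constant. The function $v$ is the usual differential value function, the excess reward still to come. The function $u$ is the excess reward collected on the way to a state. Squaring $m_0+v(S_0)=R_0-\omega+v(S_1)$ gives
\begin{equation}\label{eq:sigma}
\sigma^2=\E m_0^2=\E(R_0-\omega)^2+2\,\E\{(R_0-\omega)v(S_1)\}.
\end{equation}

\paragraph{Linear Approximation.}
Fix $H\ge1$, $\ef\in[0,H]$ and $\eb\in[0,\infty]$.

\begin{assumption}\label{as:feat}
The feature map $\ph:\mathcal S\to\mathbb R^d$ satisfies $\|\ph(s)\|\le1$. For some $\tht^\circ,\bs w^\circ\in\mathbb R^d$ of norm at most $H$, and some choice of the additive constants in $v$ and $u$,
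\[
\|v-\ph^\top\tht^\circ\|_4\le\ef,\qquad \|u-\ph^\top\bs w^\circ\|_4\le\eb .
\]
\end{assumption}

If $v$ has span at most $H$, any normalized features satisfy this with $(\ef,\eb)=(H,\infty)$. If the chain is reversible and $R_t=r(S_t)$, then $u=v-r$ up to a constant. In that case, including $r$ among the features allows $\eb=\ef$.

\paragraph{The Oracle Benchmark.}
Good features alone cannot make $\sigma^2$ estimable. Consider a chain that almost never switches between two states whose rewards have mean zero and different variances. It has $u=v=0$, yet one trajectory reveals only one of the variances. We therefore require that an oracle who knows $v$ and $\omega$ can estimate $\sigma^2$ at the parametric rate by averaging $m_t^2$.

\begin{assumption}\label{as:oracle}
$\Var\bigl(\sum_{t<k}m_t^2\bigr)\le H^3k$ for every integer $k\ge H$.
\end{assumption}

By the blocking argument of Lemma~\ref{lem:moment}, this holds up to a constant whenever $m_t^2$, viewed as a reward, has a value function bounded by $O(H^2)$. A mixing time of at most $H$ suffices for that, but is far from necessary. Let $\mathcal C(H,\ef,\eb)$ be the class of MRPs with features, of any size and dimension, that satisfy Assumptions~\ref{as:chain}--\ref{as:oracle}.

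\section{Implicit TD Estimation of the Asymptotic Variance}
Choose a batch length $b$ and a step-size $\beta>0$. Put $N=\lfloor n/b\rfloor$, and let $\widehat\omega$ be the mean of the first $Nb$ rewards. Define
\[
\ph_k=\ph(S_{kb}),\qquad \widehat G_k=\sum_{t=kb}^{(k+1)b-1}(R_t-\widehat\omega),\qquad \gamma=5\beta+\frac1{\beta N}.
\]
Starting from $\tht_0=0$, we apply the implicit TD(0) update of \cite{KCL} to the batches, with an implicit weight decay:
\begin{equation}\label{eq:update}
\tht_{k+1}=\tht_k+\beta\bigl(\widehat G_k+\ph_{k+1}^\top\tht_k-\ph_k^\top\tht_{k+1}\bigr)\ph_k-\beta\gamma\,\tht_{k+1}.
\end{equation}
The estimator is the sample version of \eqref{eq:sigma}, evaluated along the iterates:
\begin{equation}\label{eq:est}
\widehat\sigma^2=\frac1{Nb}\sum_{k=0}^{N-1}\bigl(\widehat G_k^2+2\widehat G_k\,\ph_{k+1}^\top\tht_{k+1}\bigr).
\end{equation}
For $\ph\equiv0$ this is batch means. Algorithm~\ref{alg} solves \eqref{eq:update} by the Sherman--Morrison formula.

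\begin{algorithm}[h]
\caption{Implicit TD variance estimator}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $b$, $\beta$. Set $\tht_0=0$, $W=0$ and $c=1+\beta\gamma$.
\FOR{$k=0,\dots,N-1$}
\STATE $\bs y=\tht_k+\beta(\widehat G_k+\ph_{k+1}^\top\tht_k)\ph_k$
\STATE $\tht_{k+1}=c^{-1}\bigl\{\bs y-\beta(\ph_k^\top\bs y)\,\ph_k/(c+\beta\|\ph_k\|^2)\bigr\}$
\STATE $W\leftarrow W+\widehat G_k^2+2\widehat G_k\ph_{k+1}^\top\tht_{k+1}$
\ENDFOR
\STATE \textbf{Output:} $\widehat\sigma^2=W/(Nb)$
\end{algorithmic}
\end{algorithm}

Although $\widehat\omega$ is known only at the end, one pass suffices. Run the linear recursion \eqref{eq:update} in parallel on the uncentered batch sums and on the constant input $1$. Then $\tht_k$ is the first iterate minus $b\widehat\omega$ times the second. Hence \eqref{eq:est} is a quadratic polynomial in $\widehat\omega$ whose coefficients can be accumulated with $O(d)$ memory.

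\section{Theoretical Analysis}
The first result compares the estimator with the oracle. It does not use Assumption~\ref{as:oracle}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:chain} and \ref{as:feat} hold. For any $\beta>0$ and any integer $b\in[H,n]$, put $a^2=\beta bH+H^2/(\beta N)$. Then
\[
\Bigl\|\widehat\sigma^2-\frac1{Nb}\sum_{t<Nb}m_t^2\Bigr\|_2\ \lesssim\ H\sqrt{\frac bn}+\frac{(a+\ef)\bigl(a+\min\{\eb,\sqrt{bH}\}\bigr)}{b}.
\]
\end{theorem}

The best step-size is of order $\sqrt{H/n}$ for every $b$. Missing it by a factor $c\ge1$ in either direction inflates the bound by at most $O(c)$.

To state the minimax rate, define
\begin{gather*}
\nu=n/H,\qquad \df=\ef/H,\qquad \db=\min\{\eb/H,\ \nu^{1/4}\},\\
\rate=\nu^{-1/2}+(\df+\db)^{1/2}\,\nu^{-3/8}+(\df\db/\nu)^{1/3}.
\end{gather*}

\begin{theorem}\label{thm:minimax}
There is a universal constant $C_0$ such that, for all $H\ge C_0$, $n\ge C_0H$, $\ef\in[0,H]$ and $\eb\in[0,\infty]$,
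\[
\inf_{\widetilde\sigma^2}\ \sup_{\mathcal C(H,\ef,\eb)}\|\widetilde\sigma^2-\sigma^2\|_2\ \asymp\ H\rate .
\]
The infimum is over all functions of $(S_0,R_0,\dots,S_n)$ and the features of the visited states. Algorithm~\ref{alg} attains the rate with $\beta=\nu^{-1/2}$ and $b=\lceil n\rate^2\rceil$. The lower bound holds already for aperiodic chains with $d=3$ and rewards that are functions of the state.
\end{theorem}

\begin{table}[h]
\centering
\caption{Four cases of Theorem~\ref{thm:minimax}.}
\begin{tabular}{lccc}
\toprule
What the features represent & $(\ef,\eb)$ & Minimax error & Samples for error $\epsilon H$\\
\midrule
both $v$ and $u$ & $(0,0)$ & $H\nu^{-1/2}$ & $H\epsilon^{-2}$\\
one; the other has size $H$ & $(0,H)$ or $(H,0)$ & $H\nu^{-3/8}$ & $H\epsilon^{-8/3}$\\
neither; both have size $H$ & $(H,H)$ & $H\nu^{-1/3}$ & $H\epsilon^{-3}$\\
$v$ or neither; $u$ is unrestricted & $(0,\infty)$ or $(H,\infty)$ & $H\nu^{-1/4}$ & $H\epsilon^{-4}$\\
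\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The theorem has three consequences.
\begin{itemize}
\item If nothing is known about $u$, exact realizability of $v$ gives no worst-case gain. Batch means already attains $H\nu^{-1/4}$, by Theorem~\ref{thm:upper} with $\ph\equiv0$ and $2H$ in place of $H$. For the same reason batch means is optimal whenever $\ef=H\le\eb$.
\item The parametric rate is attainable if and only if $\df+\db\lesssim\nu^{-1/4}$. The product condition $\df\db\lesssim\nu^{-1/2}$, which double robustness would suggest, is not sufficient. The exponent $3/8$ measures its failure.
\item When the features represent both functions, the mean squared error is $O(H^3/n)$, however slowly the chain mixes and however ill-conditioned the features are.
\end{itemize}
\end{remark}

The approximation errors enter the algorithm only through $b$, which can be selected by Lepski's method \cite{Lep}. Fix $z>0$. Run Algorithm~\ref{alg} with $\beta=\nu^{-1/2}$ for each $b_j=2^j\lceil H\rceil\le n$, $j\ge0$. Let $I_j$ be the closed interval of radius $zH\sqrt{b_j/n}$ around the $j$th estimate. Take the smallest $j$ for which $\bigcap_{i\ge j}I_i$ is nonempty, and let $\widehat\sigma^2_z$ be the midpoint of that intersection.

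\begin{theorem}\label{thm:adapt}
In the setting of Theorem~\ref{thm:minimax}, every member of $\mathcal C(H,\ef,\eb)$ satisfies
\[
\mathbb P\bigl(|\widehat\sigma_z^2-\sigma^2|>3zH\rate\bigr)\lesssim z^{-2}\log\nu .
\]
\end{theorem}

\paragraph{Why Mixing Is Not Needed.}
The whole run of \eqref{eq:update} is one block triangular linear system with matrix $\cL$. The main error term is a bilinear form $\ip{\bs h}{\cL^{-1}\bs g}$, where $\bs g$ is essentially a forward martingale difference sequence and $\bs h$ a backward one. This form is a martingale in neither direction of time. However, the symmetric part of $\cL$ is positive definite on every trajectory. The form is therefore controlled by
\[
\ip{\bs g}{\cL^{-1}\bs g},\qquad \ip{\bs h}{\cL^{-1}\bs h},\qquad \ip{\bs g}{\cL^{-1}\bs h},
\]
and each of these can be bounded by a martingale argument in a single direction.

\section{A Least Favorable Example}\label{sec:example}
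One family of processes yields every term of the lower bound. Fix integers $L\ge2$ and $K\ge1$, and numbers $\vartheta,\kappa,\rho\in[0,1/4]$. The state consists of a position $X\in\{1,\dots,L\}$ and a buffer $\xi\in\{-1,1\}^K$ with sum $Z$. Put $\lambda=1-\cos(\pi/L)$ and
\[
f(x)=\cos\frac{\pi(x-1/2)}L,\qquad g(x)=\sin\frac\pi L\,\sin\frac{\pi(x-1/2)}L .
\]
A \emph{move} by a sign $\zeta$ replaces $X$ by $X+\zeta$ if this is in range, and otherwise leaves $X$ in place. An \emph{exchange} removes a uniformly chosen buffer entry $\zeta$ and inserts a fresh uniform sign $\eta$ in its slot. Each step has one of four types, chosen independently and uniformly. The reward is $\pm1$, drawn independently with the conditional mean shown.

\begin{center}
\begin{tabular}{cllc}
\toprule
Type & Buffer & Position & Mean reward\\
\midrule
A & exchange & move by the removed sign $\zeta$ & $2\rho\eta$\\
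B & exchange & unchanged & $\{\vartheta g(X)+2\kappa\}\zeta$\\
C & unchanged & move by a fresh uniform sign $\zeta$ & $-\rho\zeta$\\
D & unchanged & unchanged & $2\vartheta\lambda f(X)$\\
\bottomrule
\end{tabular}
\end{center}

Call this process $\mathcal M(\vartheta,\kappa,\rho)$. Lemma~\ref{lem:values} shows that
\[
v=\vartheta f(X)+\kappa Z,\qquad u=\vartheta f(X)+\rho Z .
\]
With the feature $f(X)$, the two approximation errors are thus set separately by $\kappa$ and $\rho$. Once the buffer is hidden, the parameters $\vartheta$ and $\kappa$ leave two traces in the data. One is a mean of order $\vartheta/L^2$ in steps of type D. The other is a correlation of order $\rho(\vartheta/L+\kappa)$ between the rewards issued when a sign enters and leaves the buffer. This correlation shifts $\sigma^2$ by the same order, but it is hard to detect because it is spread over about $K$ lags.

\section{Conclusion}
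The difficulty of estimating the asymptotic variance with linear features is determined by how well they approximate the forward and backward value functions, and a forward implicit TD recursion attains the optimal rate in every regime.

These are worst-case statements over a class with arbitrarily large state spaces and mixing times. For one fixed chain, other estimators can converge faster once $n$ far exceeds its mixing time. The algorithm is tuned using $n$ and $H$, and the analysis assumes a stationary start. An initial law with density at most $D$ relative to $\pi$ multiplies the mean squared error by at most $D$. Arbitrary starts, adaptation to $H$, and an empirical study remain to be addressed.

\appendix
\section{List of notations}
\begin{itemize}
\item $\Lambda=\sqrt{bH}$, and $\Delta y_k=y_{k+1}-y_k$ for any sequence $y$. Unmarked sums run over $k=0,\dots,N-1$.
\item $G_k=\sum_{t=kb}^{(k+1)b-1}(R_t-\omega)$ and $\bar G=N^{-1}\sum G_k$, so that $\widehat G_k=G_k-\bar G$.
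\item $v_k=v(S_{kb})$, $u_k=u(S_{kb})$, $V_k=\ph_k^\top\tht^\circ$, $U_k=\ph_k^\top\bs w^\circ$, $e_k=v_k-V_k$ and $e_k^*=u_k-U_k$.
\item $M_k=G_k+\Delta v_k$ and $M_k^*=G_k-\Delta u_k$, the sums of $m_t$ and $m_t^*$ over batch $k$.
\item $\mathcal F_k=\sigma(S_0,R_0,\dots,S_{kb})$ and $\mathcal B_k=\sigma(S_{kb},R_{kb},S_{kb+1},\dots)$.
\item Suppose each $\bs g_k$ is a bounded function of $(S_{kb},R_{kb},\dots,S_{(k+1)b})$. We call $\bs g$ a \emph{forward noise} if $\E(\bs g_k\mid\mathcal F_k)=0$, and a \emph{backward noise} if $\E(\bs g_k\mid\mathcal B_{k+1})=0$. By \eqref{eq:fwd}, \eqref{eq:bwd} and the Markov property, $(M_k\ph_k)$ is a forward noise and $(M_k^*\ph_{k+1})$ is a backward noise.
\item For $\bs x=(\bs x_0,\dots,\bs x_{N-1})\in(\mathbb R^d)^N$, with the convention $\bs x_{-1}=\bs x_N=0$,
\begin{align*}
(\cL\bs x)_k&=\beta^{-1}(\bs x_k-\bs x_{k-1})+\gamma\bs x_k+\ph_k(\ph_k^\top\bs x_k-\ph_{k+1}^\top\bs x_{k-1}),\\
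\|\bs x\|_+^2&=\beta^{-1}\sum_{k=0}^{N}\|\bs x_k-\bs x_{k-1}\|^2+\gamma\sum\|\bs x_k\|^2+\sum(\Delta\ph_k^\top\bs x_k)^2 .
\end{align*}
\item $\ip{\bs g}{\bs x}=\sum\bs g_k^\top\bs x_k$, and $\|\cdot\|_-$ is the norm dual to $\|\cdot\|_+$.
\end{itemize}

\section{Theoretical results}
\subsection{Proof of Theorem~\ref{thm:upper}}
We use the following facts throughout:
\[
\ef\le H\le\Lambda,\qquad \gamma^{-1}\le\beta N,\qquad \max\{1,\beta^{-1}\}\le\gamma N,\qquad \beta\Lambda^2+\gamma H^2\lesssim a^2.
\]
Lemma~\ref{lem:moment} gives $\|M_k\|_4+\|G_k\|_4\lesssim\Lambda$ and $\|\bar G\|_4\lesssim\Lambda/\sqrt N$. If $\eb\le\Lambda$, then also $\|u\|_4+\|M_k^*\|_4\lesssim\Lambda$. If $\eb>\Lambda$, we replace $\bs w^\circ$ by $0$ and make no use of $u$.

\paragraph{(1) Decomposition.}
Let $\bs p_k=\widehat G_k\ph_k$ and $\bs q_k=\widehat G_k\ph_{k+1}$. The recursion \eqref{eq:update} says that $(\tht_1,\dots,\tht_N)=\cL^{-1}\bs p$. Regard $\tht^\circ$ and $\bs w^\circ$ as constant sequences, and set
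\[
\bs g=\bs p-\cL\tht^\circ,\qquad \bs h=\bs q-\cL^\top\bs w^\circ .
\]
Then $Nb\,\widehat\sigma^2=T_1+2T_2$, where
\[
T_1=\sum\widehat G_k^2+2\ip{\bs q}{\tht^\circ}+2\ip{\bs w^\circ}{\bs g},\qquad T_2=\ip{\bs h}{\cL^{-1}\bs g}.
\]

\paragraph{(2) The term $T_2$.}
From the definition of $\cL$ and the identity $\widehat G_k+\Delta V_k=M_k-\Delta e_k-\bar G$,
\begin{align}
\bs g_k&=(\widehat G_k+\Delta V_k)\ph_k-\gamma\tht^\circ-\mathbb I\{k=0\}(\tht^\circ/\beta+V_1\ph_0)\label{eq:g}\\
&=M_k\ph_k+\Delta\bs F_k+e_{k+1}\Delta\ph_k-(\bar G\ph_k+\gamma\tht^\circ),\nonumber
\end{align}
where $\bs F_k=-e_k\ph_k+\mathbb I\{k=0\}(\tht^\circ/\beta+V_1\ph_0)$. Write $\widetilde{\bs g}_k=\bs g_k-M_k\ph_k$. By \eqref{eq:dual} and Minkowski's inequality,
\[
\bigl\|\,\|\widetilde{\bs g}\|_-\bigr\|_4^2\lesssim\Bigl(\beta N\ef^2+\frac{H^2}\beta+\beta H^2\Bigr)+N\ef^2+\Bigl(\frac{\Lambda^2}\gamma+\gamma NH^2\Bigr)\lesssim N(a+\ef)^2 .
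\]

Next, $(\cL^\top\bs w^\circ)_k=\gamma\bs w^\circ+U_k\ph_k-U_{k+1}\ph_{k+2}$ for $k<N-1$. For $k=N-1$, the term $-U_{k+1}\ph_{k+2}$ is replaced by $\bs w^\circ/\beta$. If $\eb\le\Lambda$, we write
\[
\bs h_k=M_k^*\ph_{k+1}+\Delta\bs F_k^*-e_k^*\Delta\ph_k-(\bar G\ph_{k+1}+\gamma\bs w^\circ),
\]
where $\bs F_k^*=u_k\ph_k+U_k\ph_{k+1}$ for $k<N$ and $\bs F_N^*=u_N\ph_N-\bs w^\circ/\beta$. If $\eb>\Lambda$, then $\bs h=\bs q$ and we write
\[
\bs h_k=M_k\ph_k-\Delta(v\ph)_k+(M_k+v_k)\Delta\ph_k-\bar G\ph_{k+1}.
\]
In each case the first term is a backward or forward noise with $L^4$ norm $O(\Lambda)$. By \eqref{eq:dual}, the remainder $\widetilde{\bs h}$ satisfies
\[
\bigl\|\,\|\widetilde{\bs h}\|_-\bigr\|_4^2\lesssim\beta N\Lambda^2+\frac{H^2}\beta+N\bar\varepsilon^2+\frac{\Lambda^2}\gamma+\gamma NH^2\lesssim N(a+\bar\varepsilon)^2,\qquad\bar\varepsilon:=\min\{\eb,\Lambda\}.
\]
Lemma~\ref{lem:bilinear} now gives
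\begin{equation}\label{eq:T2}
\|T_2\|_2\lesssim N(a+\ef)(a+\bar\varepsilon).
\end{equation}

\paragraph{(3) The term $T_1$.}
The last two terms in \eqref{eq:g} contribute $O(\gamma NH^2)=O(Na^2)$ to $T_1$. In the remaining terms, replacing $\widehat G_k$ by $G_k$ changes the sum by at most $N\bar G^2+4NH|\bar G|$, which has $L^2$ norm $O(\sqrt N\Lambda^2)$. What is left is
\[
T_1'=\sum\bigl\{G_k^2+2G_kV_{k+1}+2U_k(G_k+\Delta V_k)\bigr\}.
\]
Since $G_k+v_{k+1}=M_k+v_k$ and $G_k+\Delta V_k=M_k-\Delta e_k$,
\[
T_1'=\sum M_k^2+2\sum M_k(v_k+U_k)+v_0^2-v_N^2-2\sum(G_ke_{k+1}+U_k\Delta e_k).
\]
The second sum has orthogonal terms. Together with $v_0^2-v_N^2$, it has $L^2$ norm $O(\sqrt N\Lambda^2)$.

Consider the last sum. If $\eb>\Lambda$, then $U_k=0$ and its $L^2$ norm is $O(N\Lambda\ef)$. If $\eb\le\Lambda$, substituting $G_k=M_k^*+\Delta u_k$ and $U_k=u_k-e_k^*$ turns it into
\[
\sum M_k^*e_{k+1}+(u_Ne_N-u_0e_0)-\sum e_k^*\Delta e_k .
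\]
The terms $M_k^*e_{k+1}$ are backward martingale differences, hence orthogonal. This expression therefore has $L^2$ norm $O(\sqrt N\Lambda^2+N\ef\eb)$.

Finally, the variables $M_k^2-\sum_{t=kb}^{(k+1)b-1}m_t^2$ are martingale differences in $k$, with $L^2$ norm $O(\Lambda^2)$ by Lemma~\ref{lem:moment}. Altogether,
\[
\Bigl\|T_1-\sum_{t<Nb}m_t^2\Bigr\|_2\lesssim\sqrt N\Lambda^2+Na^2+N\ef\bar\varepsilon .
\]
Add \eqref{eq:T2}, divide by $Nb$, and use $N\ge n/(2b)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{(1) Upper bound.}
We have $\nu^{-1/2}\le\rate\le4\nu^{-1/4}$, so $H\le n\rate^2\le n/2$ when $C_0$ is large. We claim that, for $\beta=\nu^{-1/2}$,
\begin{equation}\label{eq:allb}
\|\widehat\sigma^2-\sigma^2\|_2\lesssim H\sqrt{b/n}\qquad\text{for every integer }b\in[n\rate^2,n].
\end{equation}
Put $x=\sqrt{b/n}\ge\rate$. By Assumption~\ref{as:oracle}, the oracle has error $O(H\nu^{-1/2})=O(Hx)$. Since $a^2\le3bH\nu^{-1/2}$, the second term in Theorem~\ref{thm:upper} is at most a constant times
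\[
H\Bigl(\nu^{-1/4}+\frac{\df}{x\sqrt\nu}\Bigr)\Bigl(\nu^{-1/4}+\min\Bigl\{\frac{\eb/H}{x\sqrt\nu},\,1\Bigr\}\Bigr).
\]
If $\eb/H\le\nu^{1/4}$, the product of the two brackets is at most $\rate+\rate^2/x+\rate^3/x^2\le3x$. Otherwise $x\ge\rate\ge\nu^{-1/4}$, and the product is at most $4\nu^{-1/4}\le4x$. This proves \eqref{eq:allb}, and $b=\lceil n\rate^2\rceil$ gives the upper bound.

\paragraph{(2) Reduction of the lower bound.}
Let $\ell=\lfloor H/C_0\rfloor\asymp H$ and $T=\lceil8n/\ell\rceil\asymp\nu$. Suppose we have two irreducible MRPs with states $(x,\xi)$ and a common scalar feature $\psi(x)\in[-1,1]$, with the following properties.
\begin{enumerate}
\item[(i)] Both satisfy the hypotheses of Lemma~\ref{lem:slow}.
\item[(ii)] In both, $v$ and $u$ are within $\df$ and $\db$, in $L^4$, of multiples of $\psi$ with coefficients in $[-1,1]$.
\item[(iii)] The Kullback--Leibler divergence between the two laws of $(x_0,R_0,\dots,x_T)$ is at most $1/8$.
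\item[(iv)] The asymptotic variances differ by at least $\Gamma$.
\end{enumerate}
Hide $\xi$ by Lemma~\ref{lem:hide}, and then slow the process down by Lemma~\ref{lem:slow}. Give the slowed state $(s,r,s')$ the feature vector $(r,\psi(s),\psi(s'))/\sqrt3$. By the formulas in Lemma~\ref{lem:slow}, the approximation errors are at most $\ell\df\le\ef$ and $\ell\db\le\eb$, with weights of norm at most $3\ell$. For large $C_0$, all the resulting processes therefore lie in $\mathcal C(H,\ef,\eb)$.

We obtain two mixtures of members of the class. The asymptotic variance is constant on each mixture, and the two values differ by at least $\ell\Gamma$. By Pinsker's inequality and the two lemmas, the mixed laws of the data are within total variation distance $\frac14+\frac18+\frac18=\frac12$. Any estimator then errs by at least $\ell\Gamma/2$ with probability at least $1/4$ under one of the mixtures. Hence the minimax error is at least $\ell\Gamma/4\asymp H\Gamma$.

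\paragraph{(3) Choice of parameters.}
It suffices to obtain $\Gamma$ of the order of the largest of
\[
\nu^{-1/2},\qquad \db^{1/2}\nu^{-3/8},\qquad \df^{1/2}\nu^{-3/8},\qquad(\df\db/\nu)^{1/3}.
\]
We compare $\mathcal M(\vartheta,\kappa,\rho)$ with $\mathcal M(0,0,\rho)$, taking $L=\lceil\nu^{1/4}\rceil$ and a small universal constant $c>0$. Except in the first case, $x$ is the position, $\xi$ is the buffer and $\psi=f$. Lemma~\ref{lem:values} gives (i), and (iv) with $\Gamma=\rho\{\vartheta/(2L)+\kappa\}$. Property (ii) will follow from $\|Z\|_4\le2\sqrt K$. Lemma~\ref{lem:kl} bounds the divergence in (iii) by a constant times
\begin{equation}\label{eq:klb}
\nu\bigl\{\rho^2(\vartheta/L+\kappa)^2/K+\vartheta^2/L^4\bigr\}.
\end{equation}

\emph{The first term is largest.} Take $K=1$, $\vartheta=0$, $\rho=c$ and $\kappa=c\nu^{-1/2}$. Hide nothing, and use $\psi=Z$, so that both approximation errors vanish. Even if the types are revealed, only rewards of type B distinguish the two processes. The divergence is thus at most $4T\kappa^2\lesssim c^2$, while $\Gamma=c^2\nu^{-1/2}$.

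\emph{The second term is largest.} Then $\nu^{-1/4}\le\db\le\nu^{1/4}$. Take
\[
K=\lceil\db\nu^{1/4}\rceil,\qquad\vartheta=c,\qquad\kappa=0,\qquad\rho=c\db/\sqrt K\le c.
\]
The forward error is zero, and the backward error is at most $2c\db$. Since $K^2L^2\ge\db^2\nu$, the quantity \eqref{eq:klb} is at most $2c^2$. Moreover $\Gamma\asymp\db/(L\sqrt K)\asymp\db^{1/2}\nu^{-3/8}$.

\emph{The third term is largest.} Use the previous pair with $\df$ in place of $\db$, and reverse time in both processes. Reversal interchanges $u$ and $v$ and preserves $\sigma^2$ and the divergence. Since $\rho\sqrt K\le\df\le1$, property (i) holds by the last part of Lemma~\ref{lem:values}.

\emph{The fourth term is largest.} Put $K_0=\nu(\df\db/\nu)^{2/3}$. Comparison with the first two terms gives $K_0\ge1$ and $K_0\ge\db\nu^{1/4}\ge\db^2$. Take
\[
K=\lceil K_0\rceil,\qquad\vartheta=0,\qquad\kappa=c\df/\sqrt K\le c,\qquad\rho=c\db/\sqrt K\le c.
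\]
The errors are at most $2c\df$ and $2c\db$. The quantity \eqref{eq:klb} equals $c^4\nu\df^2\db^2/K^3\le c^4$, and $\Gamma=c^2\df\db/K\asymp(\df\db/\nu)^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}
Let $j^*$ be the smallest index with $b_{j^*}\ge n\rate^2$. Then $b_{j^*}\le2n\rate^2\le n$. There are $O(\log\nu)$ indices. By \eqref{eq:allb} and Chebyshev's inequality, $\sigma^2\in I_j$ for all $j\ge j^*$ outside an event of probability $O(z^{-2}\log\nu)$. Off that event the selected index is at most $j^*$. Hence $\widehat\sigma^2_z$ and $\sigma^2$ both lie in $I_{j^*}$, whose length is at most $2\sqrt2\,zH\rate$. \qed

\section{Supporting lemmas}
We use Burkholder's inequality \cite[Theorem 2.10]{HH}: martingale differences $D_i$ satisfy $\|\sum_iD_i\|_4^2\asymp\|\sum_iD_i^2\|_2$.

\begin{lemma}\label{lem:moment}
Under Assumptions~\ref{as:chain} and \ref{as:feat}, for every integer $j\ge H$,
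\[
\Bigl\|\sum_{t<j}m_t\Bigr\|_4^2+\Bigl\|\sum_{t<j}(R_t-\omega)\Bigr\|_4^2+\Bigl\|\sum_{t<j}m_t^2\Bigr\|_2\lesssim jH .
\]
\end{lemma}
\begin{proof}
We have $\|v\|_4\le2H$. Split the time interval into at most $2j/H$ blocks of length at most $\lceil H\rceil$. By telescoping, the sum of $m_t$ over a block has $L^4$ norm at most $2\lceil H\rceil+4H\le8H$. Burkholder's inequality for the block sums bounds the first term. Telescoping then bounds the second, and Burkholder's inequality for $(m_t)$ bounds the third.
\end{proof}

The next lemma is deterministic and holds for every step-size.

\begin{lemma}\label{lem:coercive}
For all $\bs x$, we have $\ip{\bs x}{\cL\bs x}\ge\frac15\|\bs x\|_+^2$. If $\bs g_k=\Delta\bs F_k+c_k\Delta\ph_k+\bs r_k$ for vectors $\bs F_k,\bs r_k$ and scalars $c_k$, then
\begin{equation}\label{eq:dual}
\|\bs g\|_-^2\le\beta\sum_{k=0}^N\|\bs F_k\|^2+\sum c_k^2+\gamma^{-1}\sum\|\bs r_k\|^2 .
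\end{equation}
\end{lemma}
\begin{proof}
Let $D^2=\sum_{k=0}^N\|\bs x_k-\bs x_{k-1}\|^2$ and $Y^2=\sum\|\bs x_k\|^2$. Put $y_k=\ph_k^\top\bs x_k$ and $y_k'=\ph_{k+1}^\top\bs x_k$. Then
\[
\ip{\bs x}{\cL\bs x}=\frac{D^2}{2\beta}+\gamma Y^2+\frac12\sum(y_k-y_k')^2+\frac12\sum\bigl\{y_k^2-(y_k')^2\bigr\}+\sum y_k\ph_{k+1}^\top(\bs x_k-\bs x_{k-1}).
\]
The last sum is at least $-DY$. Shifting the index in the one before it gives
\[
\sum\bigl\{y_k^2-(y_k')^2\bigr\}=\sum_{k=0}^N\bigl\{(\ph_k^\top\bs x_k)^2-(\ph_k^\top\bs x_{k-1})^2\bigr\}\ge-2DY .
\]
The first claim follows from $2DY\le D^2/(4\beta)+4\beta Y^2$ and $\gamma-4\beta\ge\gamma/5$. For the second, sum by parts to get $\sum\Delta\bs F_k^\top\bs x_k=-\sum_{k=0}^N\bs F_k^\top(\bs x_k-\bs x_{k-1})$, and apply the Cauchy--Schwarz inequality.
\end{proof}

The following lemma takes the place of a mixing argument.

\begin{lemma}\label{lem:bilinear}
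Let $\bs g$ be a forward noise, and let $\bs h$ be a forward or a backward noise. Suppose all their terms have $L^4$ norm at most $s$. Then, for arbitrary random sequences $\widetilde{\bs g}$ and $\widetilde{\bs h}$,
\[
\bigl\|\ip{\bs h+\widetilde{\bs h}}{\cL^{-1}(\bs g+\widetilde{\bs g})}\bigr\|_2\lesssim\Bigl(s\sqrt{\beta N}+\bigl\|\,\|\widetilde{\bs g}\|_-\bigr\|_4\Bigr)\Bigl(s\sqrt{\beta N}+\bigl\|\,\|\widetilde{\bs h}\|_-\bigr\|_4\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: pathwise bounds.} For an interval $I=[i,j]$ of indices, let $\cL_I$ be the corresponding principal submatrix of $\cL$. For any sequence $\bs z$, let $\bs x=\cL_I^{-1}\bs z_I$ and $\bs y=\cL_I^{-\top}\bs z_I$, both extended by zero. Define $Q_I(\bs z)\ge0$ by
\[
Q_I(\bs z)^2=\ip{\bs z}{\bs x}=\ip{\bs z}{\bs y}=\ip{\bs x}{\cL\bs x}=\ip{\bs y}{\cL\bs y}.
\]
We omit $I$ when it is the full range. Lemma~\ref{lem:coercive} gives
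\begin{equation}\label{eq:energy}
\|\bs x\|_+\le\sqrt5\,Q_I(\bs z),\qquad\|\bs y\|_+\le\sqrt5\,Q_I(\bs z).
\end{equation}
Since $\cL$ is block lower triangular, $\bs x_k$ is unchanged if $I$ is shortened to $[i,k]$, and $\bs y_k$ is unchanged if $I$ is shortened to $[k,j]$. The norm $\|\cdot\|_+$ includes the jumps to zero at both ends of an interval. Therefore
\begin{equation}\label{eq:point}
\|\bs x_k\|\le\sqrt{5\beta}\,Q_{[i,k]}(\bs z),\qquad\|\bs y_k\|\le\sqrt{5\beta}\,Q_{[k,j]}(\bs z).
\end{equation}

\emph{Step 2: martingale bounds.} For a noise $\bs z$ of either kind, let $A(\bs z)=\max_I\|Q_I(\bs z)\|_4$, which is finite. With $\bs x=\cL_I^{-1}\bs z_I$, write
\[
\ip{\bs g}{\bs x}=\sum_{k\in I}\bs g_k^\top\bs x_{k-1}+\sum_{k\in I}\bs g_k^\top(\bs x_k-\bs x_{k-1}).
\]
The vector $\bs x_{k-1}$ is $\mathcal F_k$-measurable, so the first sum has orthogonal terms. By \eqref{eq:point} and H\"older's inequality, its $L^2$ norm is at most $s\sqrt{5\beta N}A(\bs z)$. By \eqref{eq:energy}, the second sum is bounded in absolute value by $(\sum\|\bs g_k\|^2)^{1/2}\sqrt{5\beta}\,Q_I(\bs z)$, which gives the same $L^2$ bound. Thus
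\begin{equation}\label{eq:mart}
\bigl\|\ip{\bs g_I}{\cL_I^{-1}\bs z_I}\bigr\|_2\le2s\sqrt{5\beta N}\,A(\bs z).
\end{equation}
Taking $\bs z=\bs g$ and maximizing over $I$ yields $A(\bs g)\le2s\sqrt{5\beta N}$. The same bound holds for $A(\bs h)$ if $\bs h$ is a forward noise.

If $\bs h$ is a backward noise, let $\bs y=\cL_I^{-\top}\bs h_I$ and write
\[
Q_I(\bs h)^2=\sum_{k\in I}\bs h_k^\top\bs y_{k+1}+\sum_{k\in I}\bs h_k^\top(\bs y_k-\bs y_{k+1}).
\]
The vector $\bs y_{k+1}$ depends only on the $\bs h_l$ and $\ph_l$ with $l\ge k+1$, so it is $\mathcal B_{k+1}$-measurable. The first sum again has orthogonal terms, and the same estimates give $A(\bs h)\le2s\sqrt{5\beta N}$.

\emph{Step 3: the mixed term.} The symmetric part of $\cL^{-1}$ is positive definite. The Cauchy--Schwarz inequality for it gives
\[
\bigl|\ip{\bs h}{\cL^{-1}\bs g}+\ip{\bs g}{\cL^{-1}\bs h}\bigr|\le2Q(\bs g)Q(\bs h).
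\]
The second term on the left is controlled by \eqref{eq:mart} with $\bs z=\bs h$. Hence $\|\ip{\bs h}{\cL^{-1}\bs g}\|_2\lesssim s^2\beta N$.

\emph{Step 4: the remaining terms.} By \eqref{eq:energy} and Lemma~\ref{lem:coercive},
\begin{gather*}
|\ip{\widetilde{\bs h}}{\cL^{-1}\bs g}|\le\sqrt5\,\|\widetilde{\bs h}\|_-Q(\bs g),\qquad
|\ip{\cL^{-\top}\bs h}{\widetilde{\bs g}}|\le\sqrt5\,Q(\bs h)\|\widetilde{\bs g}\|_-,\\
|\ip{\widetilde{\bs h}}{\cL^{-1}\widetilde{\bs g}}|\le5\|\widetilde{\bs h}\|_-\|\widetilde{\bs g}\|_-.
\end{gather*}
H\"older's inequality completes the proof.
\end{proof}

We now turn to the family of Section~\ref{sec:example}. The time reversal of a stationary MRP is the MRP in which $(S_0,R_0,S_1)$ has the original law of $(S_1,R_0,S_0)$.

\begin{lemma}\label{lem:values}
The process $\mathcal M(\vartheta,\kappa,\rho)$ is irreducible and aperiodic, with uniform stationary law and $\omega=0$. It has $v=\vartheta f(X)+\kappa Z$ and $u=\vartheta f(X)+\rho Z$. Its asymptotic variance equals $1$ if $\vartheta=\kappa=0$, and is always at least $1+\rho\{\vartheta/(2L)+\kappa\}$. Furthermore $|m_t|\le2$ and $\Var(\sum_{t<k}m_t^2)\lesssim k$ for all $k\ge1$. If $(\kappa+\rho)\sqrt K\le1$, the last two statements also hold for $m_t^*$.
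\end{lemma}
\begin{proof}
Steps of types B and C connect all states, and type D gives aperiodicity. A move by a uniform sign has a symmetric kernel, so every type preserves the uniform law. Under this law $\E f(X)=0$, and hence $\omega=0$.

\emph{Value functions.} Since $f(0)=f(1)$ and $f(L+1)=f(L)$, a move by $\zeta$ changes $f(X)$ by $-\lambda f(X)-\zeta g(X)$, including at the boundary. Let primes denote the next state. The type is independent of $S'$, because every type preserves the uniform law. In an exchange, $(X,\zeta)$ is independent of $(\xi',\eta)$, and
\[
\E(\zeta\mid S)=Z/K,\qquad \E(\eta\mid S')=Z'/K.
\]
In a move, $\E\{f(X)\mid S'\}=(1-\lambda)f(X')$ by symmetry of the kernel, and $J:=\E(\zeta\mid S')$ is the same function of $X'$ for types A and C. With the stated $v$ and $u$, we obtain:
\begin{center}
\begin{tabular}{cll}
\toprule
Type & $\E(m\mid S,\text{type})$ & $\E(m^*\mid S',\text{type})$\\
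\midrule
A & $-\vartheta\lambda f(X)-\{\vartheta g(X)+\kappa\}Z/K$ & $-\vartheta\lambda f(X')+\rho Z'/K+\rho J$\\
B & $\{\vartheta g(X)+\kappa\}Z/K$ & $-\rho Z'/K$\\
C & $-\vartheta\lambda f(X)$ & $-\vartheta\lambda f(X')-\rho J$\\
D & $2\vartheta\lambda f(X)$ & $2\vartheta\lambda f(X')$\\
\bottomrule
\end{tabular}
\end{center}
Both columns sum to zero, which verifies \eqref{eq:fwd} and \eqref{eq:bwd}. The bounds $|m_t|,|m_t^*|\le2$ follow from $\vartheta,\kappa,\rho\le1/4$.

\emph{Asymptotic variance.} Given the type, $\E\{Rv(S')\}$ equals $2\rho\kappa$, $0$, $\rho\vartheta\E g(X)$ and $2\vartheta^2\lambda\E f(X)^2$, respectively. By \eqref{eq:sigma},
\[
\sigma^2=1+\rho\{\kappa+\vartheta\E g(X)/2\}+\vartheta^2\lambda\E f(X)^2 .
\]
Since $g(x)=\{f(x-1)-f(x+1)\}/2$, we have $\E g(X)=\{f(1)-f(L)\}/L\ge1/L$.

\emph{Oracle variance.} Attach an unused uniform sign $\zeta_t$ to each step of type D. No sign is removed twice, and types and slots are chosen independently of the signs. The pairs $(\text{type}_t,\zeta_t)$ are therefore i.i.d.\ and independent of $X_0$. In particular, $(X_t)$ is by itself a reversible lazy random walk with spectral gap $\lambda/2\gtrsim L^{-2}$.

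Let $Y_t$ be the conditional mean of $m_t^2$ given the entire past, the current type and $\zeta_t$. It is a function of $(X_t,\text{type}_t,\zeta_t)$. Let $\alpha(X_t)$ be its average over a uniform type and sign, and write
\[
m_t^2=(m_t^2-Y_t)+\{Y_t-\alpha(X_t)\}+\alpha(X_t).
\]
The first part is a bounded martingale difference for the full filtration. The second is one for the filtration generated by $X_0$ and the pairs $(\text{type}_t,\zeta_t)$. The position affects the reward means and the increments of $v$ only by $O(1/L)$, so $\alpha$ oscillates by $O(1/L)$. Hence $\Var\{\sum_{t<k}\alpha(X_t)\}\lesssim kL^2\Var\{\alpha(X_0)\}\lesssim k$, and the claim for $m_t$ follows.

For $m_t^*$, let $W_t=(u+v)(S_t)$, so that $\|W_t\|_4\lesssim1$ under the stated condition. Squaring $m_t+W_t=m_t^*+W_{t+1}$ gives
\[
(m_t^*)^2=m_t^2+2m_tW_t-2m_t^*W_{t+1}-(W_{t+1}^2-W_t^2).
\]
The extra terms are a forward martingale difference, a backward one and a telescoping term.
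\end{proof}

\begin{lemma}\label{lem:kl}
Let $\mathbb Q_{\vartheta,\kappa,\rho}$ be the law of $(X_0,R_0,\dots,X_T)$ under $\mathcal M(\vartheta,\kappa,\rho)$. Then
\[
\mathrm{KL}(\mathbb Q_{\vartheta,\kappa,\rho}\,\|\,\mathbb Q_{0,0,\rho})\lesssim T\bigl\{\rho^2(\vartheta/L+\kappa)^2/K+\vartheta^2/L^4\bigr\}.
\]
\end{lemma}
\begin{proof}
Call each initial or inserted buffer entry a \emph{token}, and identify it by its initial slot or its insertion time. The signs of the tokens are i.i.d.\ uniform, and are independent of the types and slots. Color a token A or B according to the type of the step that removes it. Color the tokens still present at time $T$ by independent fair coins.

\emph{Revealed information.} Revealing more can only increase the divergence. Let $\mathcal G$ consist of:
\begin{itemize}
\item $X_0$, all types, all colors, and the identity of the token removed at each A step;
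\item the signs of the A tokens, and the rewards of the A steps that insert an A token;
\item the signs and rewards of the C steps.
\end{itemize}
Then $\mathcal G$ has the same law under both processes and determines the path of $X$. We condition on it. The rewards of type D are then independent of each other and of everything else. A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign, so these rewards contribute at most $T(2\vartheta\lambda)^2\lesssim T\vartheta^2/L^4$.

For each B token $j$, let $A_j$ be a sign whose mean is $2\rho$ times the sign of $j$. It is the reward at insertion if $j$ was inserted by an A step, and an auxiliary revealed variable otherwise. The remaining data are the $A_j$ and the rewards $R_t$ of the B steps.

\emph{The hidden matching.} Let $\mathsf M(t)$ be the token removed at the B step $t$. Given the types, all feasible removal histories and final colorings are equally likely. Given $\mathcal G$, the map $\mathsf M$ is therefore uniform over the injections that send each B step to a B token inserted earlier or present initially. The number $N_t$ of choices at step $t$ does not depend on the earlier choices. Thus $\mathsf M$ can be generated by successive uniform choices among $N_t$ tokens.

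Without conditioning on $\mathcal G$, given that step $t$ has type B, the other $K-1$ tokens in the buffer have independent fair colors. Indeed, they are colored by distinct later exchanges or by distinct coins. So $N_t-1$ is $\mathrm{Binomial}(K-1,1/2)$, and
\begin{equation}\label{eq:Nt}
\E(N_t^{-1}\mid\text{step $t$ has type B})\le2/K .
\end{equation}

\emph{Second moment.} Return to the conditional law given $\mathcal G$. Under $\mathcal M(0,0,\rho)$, the $A_j$ and the B rewards are independent uniform signs. Under $\mathcal M(\vartheta,\kappa,\rho)$, their likelihood ratio is
\[
\mathcal R=\E_{\mathsf M}\prod_t\bigl(1+c_tA_{\mathsf M(t)}R_t\bigr),\qquad c_t=2\rho\{\vartheta g(X_t)+2\kappa\},
\]
where the product runs over B steps. Let $w=4\rho^2(\vartheta\max g+2\kappa)^2\le1$, so that $c_t^2\le w$. With an independent copy $\mathsf M'$ of $\mathsf M$, the null second moment is
\[
\E_0\mathcal R^2=\E_{\mathsf M,\mathsf M'}\E_A\prod_t\bigl(1+c_t^2A_{\mathsf M(t)}A_{\mathsf M'(t)}\bigr).
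\]
Draw an edge from $\mathsf M(t)$ to $\mathsf M'(t)$ for each $t$. All in-degrees and out-degrees are at most one, so the graph is a disjoint union of paths and cycles, with loops counted as cycles. When the product is expanded, only unions of cycles have nonzero mean. The inner expectation is thus
\[
\prod_{\text{cycles }C}\Bigl(1+\prod_{t\in C}c_t^2\Bigr)\le(1+w)^{\#\text{cycles}}.
\]
Add the edges in time order. Given the earlier edges and $\mathsf M(t)$, a cycle closes only if $\mathsf M'(t)$ is the first vertex of the path ending at $\mathsf M(t)$. This has probability at most $1/N_t$. Hence $\E_0\mathcal R^2\le\prod_t(1+w/N_t)$.

The conditional divergence of these data is at most $\log\E_0\mathcal R^2\le w\sum_tN_t^{-1}$. By \eqref{eq:Nt}, its mean is at most $2Tw/K$. Since $\max g\le\pi/L$, the lemma follows.
\end{proof}

The last two lemmas hide the buffer and introduce the scale $H$.

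\begin{lemma}\label{lem:hide}
Consider two stationary MRPs with states $(x,\xi)$, where $\xi$ ranges over a finite set $\Xi$. Each can be replaced by a mixture of MRPs with states $(x,i)$, all having the original law of $(x_t,R_t,v(S_t),u(S_t))_{t\ge0}$, such that the following holds. The total variation distance between the mixed laws of $(S_0,R_0,\dots,S_T)$ exceeds that between the original laws of $(x_0,R_0,\dots,x_T)$ by at most $1/8$. Irreducibility and aperiodicity are preserved.
\end{lemma}
\begin{proof}
Let $\chi:\{1,\dots,B|\Xi|\}\to\Xi$ have all fibers of size $B$. From the state $(x,i)$, draw $(R,x',\xi')$ from the original kernel at $(x,\chi(i))$, and then draw $i'$ uniformly from $\chi^{-1}(\xi')$. The stationary law is uniform within fibers, and the value functions are $v(x,\chi(i))$ and $u(x,\chi(i))$.

Mix over a uniformly random $\chi$. Given the original trajectory, the labels $i_0,\dots,i_T$ are distinct with probability at least $1-(T+1)^2/B$. Their law is invariant under permutations of the label set. Given that they are distinct, they are therefore uniform over distinct tuples, whatever the trajectory. Taking $B=16(T+1)^2$ proves the claim.
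\end{proof}

\begin{lemma}\label{lem:slow}
Let an irreducible aperiodic MRP have rewards $\pm1$, $\omega=0$, $|m_t|\le2$ and $\Var(\sum_{t<k}m_t^2)\lesssim k$ for all $k$. For an integer $\ell\ge1$, define a slowed MRP whose states are the possible transitions $(s,r,s')$. It pays $r$. With probability $1/\ell$ it then advances to a new transition drawn from $s'$, and otherwise it stays. The slowed MRP is irreducible and aperiodic, with
\[
v^{(\ell)}=\ell r+\ell v(s'),\qquad u^{(\ell)}=(\ell-1)r+\ell u(s),\qquad\sigma_\ell^2=\ell\sigma^2+\ell-1,
\]
and $\Var\{\sum_{t<k}(m_t^{(\ell)})^2\}\lesssim\ell^3k$. For two such MRPs, the total variation distance between $n$ slowed steps exceeds that between $T=\lceil8n/\ell\rceil$ original steps by at most $1/8$.
\end{lemma}
\begin{proof}
Irreducibility and aperiodicity pass to the chain of transitions and to its lazy version. With the stated functions, $m^{(\ell)}=m^{*(\ell)}=r$ when the chain stays. When it advances from transition $i-1$ to transition $i$,
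\[
m^{(\ell)}=\ell m_i-(\ell-1)R_{i-1},\qquad m^{*(\ell)}=\ell m_{i-1}^*-(\ell-1)R_i .
\]
Averaging with weights $1-1/\ell$ and $1/\ell$ verifies \eqref{eq:fwd} and \eqref{eq:bwd} and gives the formula for $\sigma_\ell^2$.

The number $J$ of advances in $k$ steps is $\mathrm{Binomial}(k,1/\ell)$ and is independent of the original trajectory. We have
\[
\sum_{t<k}(m_t^{(\ell)})^2=k+\sum_{i=1}^J\bigl\{\ell^2m_i^2-2\ell(\ell-1)R_{i-1}m_i+(\ell-1)^2-1\bigr\}.
\]
The terms $R_{i-1}m_i$ are bounded martingale differences. Given $J$, the sum on the right therefore has variance $O(\ell^4J)$, and its mean is $J$ times a constant of size $O(\ell^2)$. The total variance is $O\{\ell^4(\E J+\Var J)\}=O(\ell^3k)$.

Finally, $n$ slowed steps use $J+1$ original transitions, where $\E J=n/\ell$. By Markov's inequality, $J+1>T$ with probability at most $1/8$.
\end{proof}

\end{document}
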